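# A Bernstein Theorem for the Fourier Flexible Form and the Exact Efficiency of Linearized MIDAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearized mixed data sampling (MIDAS) represents a weight function by a polynomial of degree $L$ plus $K$ pairs of trigonometric terms. This paper determines how well this form approximates when $L$ and $K$ grow in a fixed proportion. A function is approximated at a given geometric rate if and only if it is analytic on one explicit region and the mismatch between its two ends is analytic on another. We also find the exact asymptotic constant for Sobolev classes. The combined basis can converge exponentially faster than polynomials with the same number of terms, even for a nonperiodic function. We then consider a regression with a stationary Gaussian regressor and Gaussian errors, whose frequency ratio and sample size are large relative to the logarithm of the signal-to-noise ratio. Least squares with $(L,K)$ chosen by AIC is asymptotically minimax, constant included, on each of the resulting classes of analytic weights. Least squares on Almon or Legendre polynomials is not.

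*Key words*: Bernstein's theorem; Fourier flexible form; information criterion; minimax estimation; mixed data sampling.

## 1 Introduction

A MIDAS regression links a low-frequency outcome to many high-frequency observations through a weight function. If that function is expanded in a basis, the model can be fitted by least squares, and its accuracy depends on the basis. Polynomials are the traditional choice (Almon, 1965), and Babii, Ghysels and Striaukas (2022) recommend their Legendre form.

Rho, Liu and Ahn (2020) build their clustering method on the Fourier flexible form of Gallant (1981), with a polynomial of adjustable degree $L$ and $K$ pairs of sines and cosines. Their theory fixes both orders, and they note that the model becomes nonparametric if both grow. In their simulations, information criteria keep the trigonometric terms for some weight shapes and discard them for others. It is not known what the combination gains over polynomials alone, or whether the selected estimator is efficient. The two parts cannot be studied separately, because each can closely imitate the other.

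This paper addresses both questions when the polynomial terms make up a fixed share $\alpha\in(0,1)$ of the basis. Bernstein's classical theorem states that polynomials converge at a given geometric rate exactly when the function is analytic inside a given ellipse. Theorem 1 is the corresponding result for the Fourier flexible form. The ellipse is replaced by two explicit regions, one for the function and one for its failure to be periodic. For the hump $1/(1+25x^2)$, a basis with one tenth polynomial terms has a convergence exponent more than 40% above that of Legendre polynomials.

Theorem 2 treats weights that are not analytic. It compares the combined basis with polynomials for every square-integrable function and gives the exact worst-case error on Sobolev classes.

Theorem 3 gives the statistical consequence under the Gaussian assumptions and growth conditions of Section 3. The AIC version of linearized MIDAS attains the minimax forecasting loss, with the exact constant, on all the analytic classes of Theorem 1. It does not need to know the class or the error variance. Polynomial least squares is strictly inefficient on each of these classes, however its degree is chosen.

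Section 2 reviews the literature and presents the approximation results. Section 3 studies estimation, and Section 4 concludes. All proofs are in the supplementary Section A.

We use the following notation. The lag window is $I=[-1,1]$, and $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $L^2$ and uniform norms on $I$. Complex numbers are written $z=x+iy$. A function is *analytic on a set* if it continues analytically to an open set containing it. The function $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ is the Green function of $I$, whose level curves are the Bernstein ellipses. The positive constants $c$ and $C$ may change between lines.

## 2 Linearized MIDAS with Two Growing Orders

Place lag $j=0,\dots,m-1$ at $x_j=2j/m-1$. The weight functions of Rho, Liu and Ahn then form the space
$$V_{L,K}=\operatorname{span}\{1,x,\dots,x^L,\ \cos\pi kx,\ \sin\pi kx:\ 1\le k\le K\},$$
of dimension $L+2K+1$. Let $E_{L,K}(f)=\min_{v\in V_{L,K}}\|f-v\|$.

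### 2.1 Literature Review on Polynomial and Trigonometric Approximation

For $K=0$, Bernstein's theorem gives $\limsup_L E_{L,0}(f)^{1/L}=e^{-r_1(f)}$, where $r_1(f)$ is the supremum of the $r$ such that $f$ is analytic on $\{g<r\}$.

Adding a few polynomials to a Fourier series goes back to Krylov and to Lanczos (1966). Eubank and Speckman (1990) showed that it restores the optimal rate in nonparametric regression with a nonperiodic function. Adcock and Huybrechs (2019) and Herremans and Huybrechs (2023) study the same system as a frame. These results hold $L$ fixed and give algebraic rates in $K$.

Geometric rates are known for other constructions. These include Gegenbauer reconstruction (Gottlieb and Shu, 1997) and Fourier extension (Huybrechs, 2010). Hale and Trefethen (2008) use conformal maps to recover the factor $\pi/2$ that polynomials lose in the middle of an interval. The last two methods reduce to polynomial approximation by a change of variable, a reduction that is not available for $V_{L,K}$. To our knowledge, exact rates with $L$ and $K$ growing proportionally have not been obtained before.

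Our rate function was suggested by a constrained equilibrium problem of the kind introduced by Rakhmanov (1996). The proofs do not use that theory. They rest on a maximum principle for two subharmonic functions coupled across a line.

### 2.2 Analytic weight functions

**Assumption 1.** The orders $L=L_N$ and $K=K_N$ satisfy $L/N\to\alpha$ and $2K/N\to1-\alpha$ for some $\alpha\in(0,1)$.

Thus $N$ is asymptotically the number of coefficients. Write $V_N$ and $E_N$ for the corresponding space and error. Define $\varphi\in(0,\pi/2)$ and $b\in(1,\pi/2)$ by
$$\frac{\varphi}{\varphi+\cos\varphi}=\alpha,\qquad b=\frac{\pi}{2(\varphi+\cos\varphi)}.$$
By Lemma 1 below, the function
$$\chi(u)=\frac2\pi\{\varphi u+\arctan(u\cot\varphi)\}$$
maps the right half-plane conformally onto the right half-plane with the slits $\{1+iy:|y|\ge y_0\}$ removed, for an explicit $y_0>0$. For $z=\chi(u)$ in the first quadrant, set
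$$G(z)=\operatorname{Im}\left\{\alpha\arcsin u+(1-\alpha)\arctan\frac{u}{\sin\varphi\,\sqrt{1-u^2}}\right\},\tag{1}$$
with principal branches. Extend $G$ evenly in $x$ and in $y$.

The function $G$ has different limits on the two sides of a slit. Let $G_1$ be its continuous extension from the interior to the strip $S=\{|x|\le1\}$. Let $G_2$ be the corresponding extension to the half-plane $R=\{x\ge1\}$. The two regions are
$$A_r=\{z\in S:G_1(z)<r\},\qquad \Lambda_r=\{w:G_2(1+|\operatorname{Re}w|+i\operatorname{Im}w)<r\}.$$
For $f$ analytic on $I$, define its *mismatch* near $w=0$ by
$$J_f(w)=f(w+1)-f(w-1).$$
Let $\mathcal F(\alpha,r,B)$ be the class of real functions $f$ on $I$ such that $f$ is analytic on $A_r$, $J_f$ is analytic on $\Lambda_r$, and each is bounded by $B$ on its region.

**Theorem 1.** *Let Assumption 1 hold and let $r>0$. For $f\in L^2(I)$,*
$$\limsup_{N\to\infty}E_N(f)^{1/N}\le e^{-r}$$
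*if and only if $f$ is analytic on $A_r$ and $J_f$ is analytic on $\Lambda_r$. Furthermore, for every $B>0$,*
$$\sup_{f\in\mathcal F(\alpha,r,B)}E_N(f)=e^{-rN+o(N)},$$
*and no sequence of linear spaces of dimension $N+o(N)$ attains a better exponent on this class.*

Let $r_\alpha(f)$ be the supremum of the $r$ for which the two conditions hold. Theorem 1 identifies it as the exact convergence exponent of $f$. Two conditions are needed because the trigonometric terms have zero mismatch, so that $J_f$ must be reproduced by the polynomial terms alone. For small $r$ the conditions merge.

**Corollary 1.** *If $r\le r_0:=G(1+iy_0)$, the two conditions in Theorem 1 hold if and only if $f$ is analytic on the oval $D_r=\{G<r\}$.*

The next corollary gives one case in which trigonometric terms are worth more than the polynomial terms they replace, and one in which they are worth less.

**Corollary 2.**

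1. *Let $f$ be analytic on $I$ but not entire. If all its singular points on the ellipse $\{g=r_1(f)\}$ satisfy $\operatorname{Re}z^2<1/2$, then $r_\alpha(f)>r_1(f)$ for all $\alpha<1$ sufficiently close to one.*
2. *Let $f$ and $J_f$ be entire functions of the same order $\rho\in(0,\infty)$. Under Assumption 1,*
$$\limsup_{N\to\infty}\frac{\log E_N(f)}{N\log N}=-\frac\alpha\rho.$$

Part 1 applies when the limiting singularities face the middle of the lag window. Part 2 covers the exponential Almon weight $\exp(\theta_1x+\theta_2x^2)$ with $\theta_2\ne0$, for which $\rho=2$. For that weight only the polynomial terms count to first order. This is consistent with the simulations of Rho, Liu and Ahn, in which the criteria tend to drop the trigonometric terms for such shapes.

**Remark 1.** For $f(x)=1/(1+25x^2)$, Theorem 1 gives
$$r_\alpha(f)=\min\{G_1(i/5),\,G_2(2+i/5)\}.$$
Section A.2 shows that $r_{0.1}(f)>0.282$, whereas $r_1(f)=\operatorname{arsinh}(1/5)<0.199$.

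### 2.3 Weight functions of finite smoothness

Define $\underline b=b\{2(\varphi+\sin\varphi\cos\varphi)/\pi\}^{1/2}$.

**Theorem 2.** *Let Assumption 1 hold.*

1. *For each $\epsilon\in(0,\underline b)$ there is $c>0$ such that, for all large $N$ and all $f\in L^2(I)$,*
$$E_{\lceil(b+\epsilon)N\rceil,0}(f)-e^{-cN}\|f\|\ \le\ E_N(f)\ \le\ E_{\lfloor(\underline b-\epsilon)N\rfloor,0}(f)+e^{-cN}\|f\|.$$
2. *For each integer $s\ge1$,*
$$\sup\{E_N(f):\|f^{(s)}\|\le1\}=\{1+o(1)\}(bN)^{-s}.$$

Part 1 applies to any weight, including beta and step functions. For $\alpha=1/4$, it places $N$ combined terms between about $0.77N$ and $1.24N$ polynomial terms.

Part 2 shows that the basis has effective bandwidth $\Omega=bN$. In terms of the original orders, $\Omega$ is asymptotically the solution $\Omega>L$ of
$$\Omega\cos\frac{\pi L}{2\Omega}=\pi K.$$
This formula connects the polynomial value $\Omega=L$ with the Fourier value $\Omega=\pi K$.

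## 3 Estimation with Data-Driven Orders

Consider the model
$$Y_t=\sum_{j=0}^{m-1}\beta_jX_{t,j}+\varepsilon_t,\qquad \beta_j=\gamma f(x_j),\qquad t=1,\dots,T.$$
The frequency ratio $m$ and the scale $\gamma$ may depend on $T$. For example, $\gamma=1/m$ gives normalized weights. The total signal-to-noise ratio is of order $\nu=\gamma^2mT$.

Let $\widehat\beta^{AIC}$ be the least squares estimator in $V_{L,K}$, where $(L,K)$ minimizes
$$\log RSS_{L,K}+2(L+2K+1)/T\qquad\text{subject to }L+2K+1\le\bar N.$$
The penalty counts every fitted coefficient. We measure accuracy by the excess mean squared forecast error for an independent period,
$$\ell(\widehat\beta)=(\widehat\beta-\beta)'\Sigma(\widehat\beta-\beta),$$
where $\Sigma$ is the covariance matrix of $(X_{t,0},\dots,X_{t,m-1})$.

**Assumption 2.** The regressors are $X_{t,j}=X_{tm-j}$, where $(X_k)$ is a centered stationary Gaussian process whose spectral density lies between two fixed positive constants. The errors are independent $N(0,\sigma^2)$ variables, independent of $(X_k)$, with $\sigma^2>0$ fixed.

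**Assumption 3.** As $T\to\infty$, we have $\nu\to\infty$, $\log\nu=o(\bar N)$, $\bar N\le m$ and $\bar N=o(T)$.

Assumption 2 covers stable Gaussian autoregressions. Assumption 3 can be met whenever $m$ and $T$ are both of larger order than $\log\nu$, and it allows $m>T$.

**Theorem 3.** *Let Assumptions 2 and 3 hold. Fix $\alpha\in(0,1)$, $r>0$, $B>0$ and $\epsilon>0$, and put*
$$\mathcal F=\mathcal F(\alpha,r,B),\qquad \ell^*=\frac{\sigma^2\log\nu}{2rT}.$$

1. *The AIC estimator satisfies $\sup_{f\in\mathcal F}P\{\ell(\widehat\beta^{AIC})>(1+\epsilon)\ell^*\}\to0$.*
2. *Every sequence of estimators satisfies $\sup_{f\in\mathcal F}P\{\ell(\widehat\beta)>(1-\epsilon)\ell^*\}\to1$.*
3. *Let $\widehat\beta^{L}$ be the least squares estimator in $V_{L,0}$. There is $f\in\mathcal F$ for which $P\{\min_{L<\bar N}\ell(\widehat\beta^{L})>(b-\epsilon)\ell^*\}\to1$.*

The estimator in part 1 uses none of $\alpha$, $r$, $B$ and $\sigma^2$, so it is exactly minimax on all these classes at once. By part 3, polynomial least squares loses at least the factor $b>1$, even when the best degree is chosen in hindsight. This factor approaches $\pi/2$ as $\alpha\to0$.

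Exact minimax results for analytic functions are classical in other settings; see, for example, Golubev, Levit and Tsybakov (1996). The selection argument follows the ideas of Shibata (1981) and Li (1987). The new ingredient is the exact exponent supplied by Theorem 1.

## 4 Conclusion

This paper characterized the geometric convergence rates of the Fourier flexible form when its two orders grow proportionally, and found its exact Sobolev constants. Under Gaussian assumptions, linearized MIDAS with AIC is exactly minimax on a two-parameter family of analytic classes on which polynomial least squares is inefficient.

The estimation results concern one regression and do not address the recovery of clusters. They also exclude frequency ratios of the same order as $\log\nu$, where the discreteness of the lag grid may change the constant.

# Supplementary Material

## A Proofs

We allow complex coefficients in $V_N$, which does not change $E_N(f)$ for real $f$. Put $\tau=\tan\varphi$ and
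$$a=b\cos\varphi=\pi(1-\alpha)/2=\lim\pi K/N.$$
The *seam* is the line $x=1$, and $z^*=2-\bar z$ is the reflection in it. Subharmonic functions may be identically $-\infty$.

Besides Bernstein's theorem, we use the following published results.

**(F1)** If $u_N$ are subharmonic and locally uniformly bounded above, the upper semicontinuous regularization $u$ of $\limsup u_N$ is subharmonic (Ransford, 1995, Theorem 3.4.3). If $u(z_0)<t$, then $u_N\le t$ on a fixed neighborhood of $z_0$ for all large $N$ (Hartogs' lemma; Hörmander, 1990, Theorem 1.6.13).

**(F2)** If $v$ is a linear combination of $n$ exponentials $e^{i\xi x}$ with real $\xi$, and $E$ is a subset of positive measure of an interval $I'$, then $\sup_{I'}|v|\le(C|I'|/|E|)^{n-1}\sup_E|v|$ with $C$ absolute (Nazarov, 1994). Letting $L+1$ frequencies tend to zero extends this to $V_{L,K}$, with $n=L+2K+1$.

Suppose that, for each $N$, an analytic function $F$ depends linearly on an element of a Hilbert space. Its *envelope* is the function $u$ in (F1) for $u_N(z)=N^{-1}\log\sup|F(z)|$, where the supremum is over the unit ball. By (F1), a continuous bound $U$ on the envelope over a compact set gives $|F|\le e^{N(U+o(1))}$ uniformly on that set and on the unit ball.

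### A.1 Lemmas

**Lemma 1.** *The map $\chi$ has the mapping property stated in Section 2.2, and the following hold.*

1. *$G$ is harmonic off $I$ and the slits, and vanishes on $I$. Away from $I$, the functions $G_1$ and $G_2$ are continuously differentiable up to the seam.*
2. *In the first quadrant, $(\partial_xG,\partial_yG)=(\operatorname{Im}\zeta,\operatorname{Re}\zeta)$, where $\zeta=b/\sqrt{1-u^2}$. Thus $\partial_yG>0$ for $y>0$. Also $\partial_xG>0$ for $x>0$ off $I$ and the slit, and $\partial_xG=0$ on both sides of the slit, including its tip.*
3. *On the seam, $G_1=G_2$ for $|y|\le y_0$ and $G_1>G_2$ for $|y|>y_0$.*
4. *At infinity, $G_1(z)\sim a|y|$ and $G_2(z)\sim\alpha\log|z|$.*
5. *For $y>0$ and $|x|\le1$, $G_1(x+iy)\ge G_1(iy)\ge\max\{ay,\ b\operatorname{arsinh}y\}$.*

*Proof.* With $s_0^2=\tau^2+\tau/\varphi$,
$$\chi'(u)=\frac{2\varphi}{\pi}\,\frac{u^2+s_0^2}{u^2+\tau^2},\qquad
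\chi(is)=\begin{cases}\frac{2i}\pi\{\varphi s+\operatorname{artanh}(s/\tau)\},&0\le s<\tau,\\[2pt] 1+\frac{2i}\pi\{\varphi s+\operatorname{artanh}(\tau/s)\},&s>\tau.\end{cases}$$
The first piece traces the positive imaginary axis. The second descends the seam to the height $y_0=\operatorname{Im}\chi(is_0)$ and returns to infinity. The sign of $\chi'(is)$ shows that $\tau<s<s_0$ gives the side facing $S$, and $s>s_0$ the side facing $R$.

In the right half-plane $\operatorname{Re}\chi>0$, and $\chi\to\infty$ as $u\to\pm i\tau$ or $u\to\infty$. By the argument principle, all points of the slit half-plane have the same number of preimages. This number is one: a preimage of a large positive number has large real part, and there $\chi(u)=2\varphi u/\pi+1+O(1/u)$. A point of a slit has no interior preimage, since nearby points would then have two. Hence $\chi$ is conformal. It is real and increasing on $(0,\infty)$, so it preserves quadrants, and $\chi(1)=1$.

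The expression in braces in (1) has $u$-derivative $b\chi'(u)/\sqrt{1-u^2}$, so its $z$-derivative is $\zeta$. The value $\zeta$ lies in the open first quadrant when $u$ does. It is positive for $u\in[0,1)$ and for imaginary $u$, and it is a positive multiple of $i$ for $u>1$. Parts 1 and 2 follow, using reflection across the axes.

Along the slit, $\partial_yG=b/\sqrt{1+s^2}$ is larger on the side facing $S$. This gives part 3. For part 4, note that $u\to i\tau$ and $\zeta\to a$ as $y\to\infty$ in $S$, while $u\sim\pi z/(2\varphi)$ at infinity in $R$.

On the imaginary axis, $s<\tau$ and $y\ge\frac2\pi(\varphi+\cot\varphi)s\ge s$. Hence $\partial_yG\ge\max\{a,b/\sqrt{1+y^2}\}$ there, which gives part 5. ∎

The next lemma is the main tool. Its two cases yield the two directions of Theorem 1.

**Lemma 2.** *Let $\lambda\ne0$ be real, and put*
$$(P,U_P;\,Q,U_Q)=\begin{cases}(S,\lambda G_1;\,R,\lambda G_2),&\lambda>0,\\ (R,\lambda G_2;\,S,\lambda G_1),&\lambda<0.\end{cases}$$
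*Let $p$ and $q$ be subharmonic on open sets that contain all nonreal points and, respectively, $P\setminus I$ and $Q\setminus I$. Suppose that the one attached to $S$ is even in $x$, and that for nonreal $z$*
$$q(z^*)=q(z),\qquad p(z)\le\max\{p(z^*),q(z)\},\qquad q(z)\le\max\{p(z),p(z^*)\}.\tag{2}$$
*Suppose that $p-U_P$ on $P\setminus I$ and $q-U_Q$ on $Q\setminus I$ tend to $-\infty$ at infinity and have upper limits at most zero at $I$. Then $p\le U_P$ and $q\le U_Q$ on these sets.*

*Proof.* Suppose that the larger of the suprema of $p-U_P$ and $q-U_Q$ is $M>0$. It is finite and attained, by upper semicontinuity. It is not attained at an interior point of $P\setminus I$ or $Q\setminus I$, since the strong maximum principle would then make the difference constant on an unbounded set. By evenness, it is attained at some $z_0=1+iy$ with $y\ne0$.

We first show that
$$p(z_0)=U_P(z_0)+M.\tag{3}$$
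It suffices to consider the case $q(z_0)=U_Q(z_0)+M$. If $|y|>y_0$, the even reflection of $U_Q$ in the seam is harmonic near $z_0$, because its normal derivative vanishes. Since $q(z^*)=q(z)$, the difference has a local maximum at $z_0$. It is then constant near $z_0$, which was excluded. If $|y|\le y_0$, then $U_P(z_0)=U_Q(z_0)$, and (2) gives $p(z_0)\ge q(z_0)$. This proves (3).

Near $z_0$, define
$$W(z)=\begin{cases}U_P(z),&z\in P,\\ \max\{U_P(z^*),U_Q(z)\},&z\notin P.\end{cases}$$
By (2), $p\le W+M$. The function $W$ is differentiable at $z_0$, as the following three cases show.

- If $|y|<y_0$, then $\lambda G$ is smooth near $z_0$ and increases across the seam from $P$ into $Q$. Hence $W=\lambda G$ near $z_0$.
- If $|y|>y_0$, then $U_P(z_0)>U_Q(z_0)$. Hence $W$ is locally the even reflection of $U_P$, whose normal derivative is zero.
- If $|y|=y_0$, the functions $U_P(z)$, $U_P(z^*)$ and $U_Q(z)$ have the same value and gradient at $z_0$.

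The mean of $W$ over the circle $|z-z_0|=\delta$ is therefore $U_P(z_0)+o(\delta)$.

Take a small disc inside $P\setminus I$ that is tangent to the seam at $z_0$. The subharmonic function $p-U_P-M$ is at most zero on its boundary, and at most a negative constant on the concentric circle of half the radius. Comparison with a logarithm on the annulus, as in Hopf's lemma, gives $p\le W+M-c\delta$ on a fixed fraction of the circle $|z-z_0|=\delta$. The sub-mean inequality now yields
$$p(z_0)\le U_P(z_0)+M-c\delta+o(\delta),$$
which contradicts (3). ∎

**Lemma 3.** *Let Assumption 1 hold. Let $p$ and $q$ be the envelopes of $v(z)$ and $J_v(z-1)$ over $v\in V_N$. Then $p\le G_1$ on $S$, $q\le G_2$ on $R$, and $q(z^*)=q(z)$.*

*Proof.* Let $\|v\|\le1$ and $n=\dim V_N$. The set $\{x\in I:|v(x)|\le1\}$ has measure at least one, so (F2) gives $|v(x)|\le\{C(1+|x|)\}^n$ for real $x$. The function $v(z)e^{i\pi Kz}/(z+i)^n$ is bounded in the upper half-plane. The maximum principle, applied there and likewise below the axis, gives
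$$|v(z)|\le\{C(1+|z|)\}^ne^{\pi K|y|}.\tag{4}$$
Hence $p(z)\le C+\log(1+|z|)+a|y|$. The mismatch $J_v$ is a polynomial of degree less than $L$, bounded by $e^{CN}$ on the unit disc. Thus $q(z)\le C+\alpha\log(1+|z|)$.

In the ring between $I$ and the ellipse $\{g=1\}$, the ellipse has harmonic measure $g(z)$ at $z$. The harmonic measure on $I$ has density at most $C_z(1-x^2)^{-1/2}$. By Hölder's inequality,
$$\int_I\frac{\log^+|v|}{\sqrt{1-x^2}}\,dx\le2\int_I\frac{|v|^{1/2}}{\sqrt{1-x^2}}\,dx\le C.$$
Together with (4), this gives $\log|v(z)|\le CNg(z)+C_z'$. So $p\le Cg$ in the ring, and $p\le0$ on $I$ by the sub-mean inequality.

The unit ball of $V_N$ is invariant under $v(z)\mapsto\overline{v(-\bar z)}$. Hence $p$ is even in $x$, $p(z-2)=p(z^*)$, and $q(z^*)=q(z)$. The identity $J_v(z-1)=v(z)-v(z-2)$ gives the inequalities in (2) at every $z$. In particular, $q(1)\le0$. By Lemma 1(4), Lemma 2 applies for every $\lambda>1$. Let $\lambda\downarrow1$. ∎

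Let $V_N^\perp$ consist of the $\omega\in L^2(I)$ with $\int_I\omega v=0$ for all $v\in V_N$. For such $\omega$, define
$$F(z)=\int_I\frac{\omega(t)}{z-t}\,dt,\qquad \Psi^+(z)=\sum_{j\ge0}F(z+2j),\qquad \Psi^-(z)=\sum_{j\ge1}F(z-2j),$$
and $\Psi=\Psi^++\Psi^-$. The sums converge because $\int\omega=0$. The function $\Psi^+$ is analytic off $(-\infty,1]$, and $\Psi^-$ is analytic off $[1,\infty)$. Their sum has period two. The partial fraction expansion of the cotangent gives
$$\Psi(z)=-i\pi\sum_{k>K}e^{i\pi kz}\int_I\omega(t)e^{-i\pi kt}\,dt\qquad(y>0),\tag{5}$$
with a similar formula for $y<0$.

**Lemma 4.** *Let Assumption 1 hold. Let $p$ and $q$ be the envelopes of $\Psi^+$ and $\Psi$ over $\omega\in V_N^\perp$. Then $p\le-G_2$ on $R\setminus I$ and $q\le-G_1$ on $S\setminus I$. The envelope of $\Psi^-$ is $p(z^*)$.*

*Proof.* The three functions are locally bounded uniformly in $N$ and $\|\omega\|\le1$, so $p,q\le0$. Orthogonality to polynomials gives $|F(z)|\le\sqrt2\,|z|^{-L-1}/(|z|-1)$ for $|z|>1$. Hence $p(z)\le-\alpha\log|z|$ for $z\in R$ with $|z|\ge2$. By (5), $q(z)\le-a|y|$.

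The unit ball of $V_N^\perp$ is invariant under $\omega(t)\mapsto\overline{\omega(-t)}$. This map replaces $\Psi^\pm(z)$ by $-\overline{\Psi^\mp(z^*)}$, which proves the last statement and shows that $q(z^*)=q(z)$. By periodicity, $q$ is even in $x$. The identity $\Psi=\Psi^++\Psi^-$ gives the inequalities in (2). Lemma 2 therefore applies for every $\lambda\in(-1,0)$. Let $\lambda\downarrow-1$. ∎

The last lemma passes from the interval to the lag grid. Write $\|h\|_m^2=m^{-1}\sum_j|h(x_j)|^2$.

**Lemma 5.** *Let $N\to\infty$ and $m/N\to\infty$, and fix $\delta,\epsilon,A>0$. For large $N$, every $h$ that is analytic and bounded by $M$ within distance $\delta$ of $I$ satisfies*
$$\|h\|_\infty\le e^{\epsilon N}\|h\|_m+e^{-AN}M.$$

*Proof.* Split the lags into residue classes modulo $d=\lceil m/N^2\rceil$. In some class the sum of $|h(x_j)|^2$ is at most $N^2\|h\|_m^2$. This class is an equispaced grid with spacing $o(1/N)$.

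Given $x\in I$, interpolate $h$ at the $n=\lceil\epsilon N\rceil$ nearest points of this grid. The Lagrange polynomials at $x$ have absolute sum at most $\sum_{j=1}^n n!/\{(j-1)!(n-j)!\}\le n2^n$. By Cauchy's estimate, the remainder is at most $M\{o(1)/\delta\}^n$. The claim follows because $nN2^n\le e^{\epsilon N}$ for large $N$. ∎

### A.2 Convergence for Analytic Weights

*Proof of Theorem 1.* **Necessity.** Let $v_N$ be the projection of $f$ on $V_N$. Then $\|v_{N+1}-v_N\|\le e^{-rN+o(N)}$. The spaces $V_N+V_{N+1}$ also satisfy Assumption 1. By Lemma 3 and (F1), the series $\sum(v_{N+1}-v_N)$ converges uniformly in a neighborhood of each point of $A_r$. The series of mismatches converges uniformly in a neighborhood of each point of $\Lambda_r$. The limits of $v_N$ and $J_{v_N}$ are the required continuations.

**Sufficiency.** By duality, $E_N(f)$ is the supremum of $|\int_If\omega|$ over the unit ball of $V_N^\perp$. Also $2\pi i\int_If\omega=\oint fF\,dz$, taken around the boundary of a small $\delta$-neighborhood of $I$.

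Let $\Gamma_0$ be the two horizontal sides of this contour. Let $\Gamma_+$ and $\Gamma_-$ be the right and left halves of the positively oriented circle $|z-1|=\delta$. The contour consists of $\Gamma_0$, $\Gamma_+$ and $\Gamma_--2$. Cauchy's theorem gives
$$\int_{\Gamma_0}f(z)\Psi^+(z+2)\,dz=\int_{\Gamma_+}\{f(z-2)\Psi^+(z)-f(z)\Psi^+(z+2)\}\,dz,$$
$$\int_{\Gamma_0}f(z)\Psi^-(z)\,dz=\int_{\Gamma_-}\{f(z)\Psi^-(z)-f(z-2)\Psi^-(z-2)\}\,dz.$$
On $\Gamma_0$, substitute $F(z)=\Psi(z)-\Psi^+(z+2)-\Psi^-(z)$. Using $\Psi^+(z)=F(z)+\Psi^+(z+2)$ and $\Psi^-(z)=F(z-2)+\Psi^-(z-2)$, we obtain
$$2\pi i\int_If\omega=\int_{\Gamma_0}f\Psi\,dz+\int_{\Gamma_+}J_f(z-1)\Psi^+\,dz-\int_{\Gamma_-}J_f(z-1)\Psi^-\,dz.\tag{6}$$

Fix $0<r'<r$. By Lemma 1, the set $\{G_1=r'\}$ consists of two graphs over $I$, ending at $\pm1\pm iy_1$. Since $G_2$ increases along rays from $1$, the set $\{G_2=r'\}$ is an arc from $1-iy_2$ to $1+iy_2$. Lemma 1(3) gives $y_2\ge y_1$.

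Move $\Gamma_0$ to the two graphs, $\Gamma_+$ to the arc, and $\Gamma_-$ to the reflection of the arc in the seam. Since $\Psi$ is periodic, the first move adds the upward integral of $J_f(z-1)\Psi(z)$ over the part $\delta\le|y|\le y_1$ of the seam. Since $\Psi^++\Psi^-=\Psi$, the other two moves subtract the same integral over $\delta\le|y|\le y_2$. Only the parts $y_1\le|y|\le y_2$ remain, and there $G_1\ge r'$.

By Lemma 4, the factor $\Psi$, $\Psi^+$ or $\Psi^-$ is at most $e^{-r'N+o(N)}$ on each remaining contour. Thus $E_N(f)\le B'e^{-r'N+o(N)}$, where $B'$ bounds $f$ and $J_f$ on the contours and the $o(N)$ term does not depend on $f$. Letting $r'\uparrow r$ proves sufficiency and the upper bound on $\mathcal F(\alpha,r,B)$.

**Optimality.** Take any space of dimension $N+o(N)$, and let $N'=\lceil(1+\epsilon)N\rceil$. For large $N$, some real unit vector $v\in V_{N'}$ is orthogonal to that space. By Lemma 3, $Be^{-(r+\epsilon)N'}v$ belongs to $\mathcal F(\alpha,r,B)$. Since $\epsilon$ is arbitrary, the exponent $r$ cannot be improved. ∎

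Lemma 3 also gives $\|v\|_\infty\le e^{o(N)}\|v\|$ on $V_N$. Applying this to the differences $v_{N+1}-v_N$ and summing yields
$$\sup_{f\in\mathcal F(\alpha,r,B)}\|f-v_N\|_\infty\le e^{-rN+o(N)}.\tag{7}$$

*Proof of Corollary 1.* By Lemma 1, $D_r$ avoids the slits, and its points with $|x|\ge1$ have $|y|<y_0$. Decreasing $|x|$ therefore keeps a point in $D_r$. Hence $A_r=D_r\cap S$ and $\Lambda_r=\{w:w+1\in D_r,\ w-1\in D_r\}$. Analyticity on $D_r$ thus implies both conditions. Conversely, the identity $f(z)=f(z-2)+J_f(z-1)$ continues $f$ from $A_r$ to $D_r$ in finitely many steps to the right and to the left. ∎

*Proof of Corollary 2.* **Part 1.** Let $\alpha\uparrow1$, so that $\kappa=\cot\varphi\to0$ and $y_0\to\infty$. Put $t=\kappa^3/(3\pi)$. Locally uniformly,
$$b=1+t+o(t),\qquad \chi(u)=u+2t(u-u^3)+o(t).$$
Integrating $b\chi'(u)/\sqrt{1-u^2}$ gives $G=\operatorname{Im}\{\arcsin u+3tu\sqrt{1-u^2}\}+o(t)$. Substituting $u=z-2tz(1-z^2)+o(t)$ yields
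$$G(z)=g(z)+t\operatorname{Im}\{z\sqrt{1-z^2}\}+o(t),\tag{8}$$
uniformly on compact subsets of the closed first quadrant that avoid $I$. In particular, $r_0\to\infty$. Writing $z=\sin\vartheta$ shows that the coefficient of $t$ is positive exactly when $\cos(2\operatorname{Re}\vartheta)>0$, that is, when $\operatorname{Re}z^2<1/2$.

The singular points on the ellipse form a compact set. On some neighborhood $U$ of that set, the coefficient of $t$, extended evenly, is at least a constant $2c>0$. Put $r=r_1(f)+ct$. The oval $D_r$ is connected, so (8) confines it to a shrinking neighborhood of the closed ellipse. For small $t$, (8) also gives $D_r\cap U\subset\{g<r_1(f)\}$. The remaining points of $D_r$ approach the part of the closed ellipse outside $U$, where $f$ is analytic. Hence $f$ is analytic on $D_r$, and Corollary 1 applies.

**Part 2.** The Taylor polynomial of degree $L$ gives $\log E_N(f)\le-\{1/\rho-o(1)\}L\log L$. Conversely, suppose that $E_N(f)\le e^{-cN\log N}$ for all large $N$. By (4), the polynomial $J_{v_{N+1}}-J_{v_N}$ is at most $e^{-(c-o(1))N\log N}$ on the unit disc. Its degree is at most $(\alpha+o(1))N$. The $k$th Taylor coefficient of $J_f$ is therefore at most $e^{-(c/\alpha-o(1))k\log k}$. This forces $\rho\le\alpha/c$. ∎

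*Bounds in Remark 1.* Let $\alpha=0.1$. Lemma 1(5) gives $G_1(i/5)\ge0.09\pi>0.282$. Since $\varphi\le1/9$, the solution of $\chi(u)=2$ satisfies $u\ge\pi/(2\varphi)\ge9\pi/2$. As $b\chi'\ge\alpha$ on the real axis,
$$G_2(2+i/5)\ge G_2(2)\ge0.1\operatorname{arcosh}(9\pi/2)>0.33.$$

### A.3 Convergence for Weights of Finite Smoothness

*Proof of Theorem 2.* **Part 1.** Schwarz reflection, applied to $G(\sin\vartheta)$, shows that $G/g$ extends continuously to $I$. Its value at $x=\chi(u)\in[0,1)$ is $b\{(1-x^2)/(1-u^2)\}^{1/2}$. The map $\chi$ is concave on $[0,1]$ and fixes both endpoints. Hence $x\ge u$ and $1-x\ge\chi'(1)(1-u)$. The value therefore lies between $b\sqrt{\chi'(1)}=\underline b$ and $b$.

Choose $r\le r_0$ so small that
$$\{g<r/(b+\epsilon/2)\}\subset D_r\subset\{g<r/(\underline b-\epsilon/2)\}.$$
A polynomial of degree $n\le(\underline b-\epsilon)N$ and unit norm is bounded by $(n+1)e^{ng}$, hence by $e^{(r-c)N}$ on $D_r$. Its mismatch is at most twice as large on $\Lambda_r$. By the uniform bound in Theorem 1, its distance from $V_N$ is exponentially small.

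In the other direction, Lemma 3 and the identity $v(z)=v(z-2)+J_v(z-1)$ bound a unit vector $v\in V_N$ by $e^{rN+o(N)}$ on $D_r$. Its Chebyshev series, truncated at degree $\lceil(b+\epsilon)N\rceil$, then has exponentially small error. Applying these two facts to the projections of $f$ proves part 1.

**Part 2.** Fix a small $\epsilon>0$. Choose $y>0$ with $G_1(iy)\ge(b-\epsilon)y$. By (5), Lemma 1(5) and Lemma 4, every unit vector $\omega\in V_N^\perp$ satisfies
$$\left|\int_I\omega(t)e^{-i\pi kt}\,dt\right|\le\exp\{\pi ky-(b-\epsilon)Ny+o(N)\},\qquad k\ge1.$$
By conjugation, $E_N(e^{i\pi kx})$ is exponentially small, uniformly over $\pi|k|\le(b-2\epsilon)N$.

Let $\|f^{(s)}\|\le1$. Subtract a polynomial of degree at most $s$ so that the remainder $h$ has mean zero and its derivatives of orders $0,\dots,s-1$ agree at the two endpoints. Then $h^{(s)}$ is $f^{(s)}$ minus its mean, so $\|h\|\le\|h^{(s)}\|\le1$. The part of the Fourier series of $h$ with $\pi|k|>(b-2\epsilon)N$ has norm at most $\{(b-2\epsilon)N\}^{-s}$. The rest is exponentially close to $V_N$. This proves the upper bound.

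For the lower bound, take $f(x)=\exp\{i(b+2\epsilon)Nx-Nx^2\}$. Choose $\delta<\epsilon$ such that $G_1(x+iy)\le(b+\epsilon)y$ for $|x|\le\delta$ and $0\le y\le\delta$. In the integral $\int_Ifv$, raise the segment $[-\delta,\delta]$ to height $\delta/2$. By Lemma 3, on the raised segment and its two vertical connectors,
$$|fv|\le\exp[N\{-\epsilon y-x^2+y^2+o(1)\}]\,\|v\|\le e^{-cN}\|v\|,\qquad v\in V_N.$$
On the rest of $I$, $|f|\le e^{-N\delta^2}$. The projection of $f$ on $V_N$ is thus exponentially small. On the other hand, $\|f\|\asymp N^{-1/4}$ and $\|f^{(s)}\|\sim\{(b+2\epsilon)N\}^s\|f\|$. The real or imaginary part of $f$, once normalized, gives the lower bound. ∎

### A.4 Efficiency of the Selected Estimator

*Proof of Theorem 3.* Let $X$ be the $T\times m$ regressor matrix, and let $|\cdot|$ denote the Euclidean norm. For $h\in\mathbb R^m$, Assumption 2 gives $h'\Sigma h\asymp|h|^2$. The Gaussian vector $Xh$ has a covariance matrix with trace $Th'\Sigma h$ and operator norm at most $C|h|^2$. Concentration of Gaussian quadratic forms and a net argument give
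$$|Xh|^2=\{1+o_P(1)\}\,T\,h'\Sigma h,\tag{9}$$
uniformly over any nonrandom subspace of dimension $o(T)$. The probability bound depends on the subspace only through its dimension. In particular, (9) holds on the span of $\beta$ and all candidate models.

The basis of a candidate model $k=(L,K)$ is a fundamental system of a linear recurrence of order $d_k=L+2K+1\le m$ on the lag grid. Its regression therefore has rank $d_k$ almost surely. Let $\Pi_k$ be its projection matrix, and put $e_k=X\beta-\Pi_kX\beta$. Then
$$RSS_k=|\varepsilon|^2+|e_k|^2+2e_k'\varepsilon-|\Pi_k\varepsilon|^2,\qquad |X(\widehat\beta_k-\beta)|^2=|e_k|^2+|\Pi_k\varepsilon|^2.\tag{10}$$
Fix a small $\eta>0$ and a sequence $V_N$ satisfying Assumption 1.

**Part 1.** Let $Z\ge0$ be the smallest number such that, for all candidates $k$,
$$\big||\Pi_k\varepsilon|^2-\sigma^2d_k\big|\le\eta\sigma^2d_k+Z,\qquad 2|e_k'\varepsilon|\le\eta(|e_k|^2+\sigma^2d_k)+Z.$$
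Given $X$, each inequality with $Z$ replaced by $t$ fails with probability at most $2e^{-c(d_k+t)}$. There are at most $d$ models of dimension $d$. Hence $Z=O_P(1)$ uniformly in $f$.

Let model $0$ be $V_N$ with $N=\lceil(1+\eta)\log\nu/(2r)\rceil$. By (7), $\mathbb E|e_0|^2\le C\nu e^{-2rN+o(N)}\to0$, and so $RSS_0/T\to\sigma^2$ in probability. The selected model $k$ satisfies, with probability tending to one,
$$RSS_k-RSS_0\le RSS_0\{e^{2(d_0-d_k)/T}-1\}\le2\sigma^2(d_0-d_k)+\eta\sigma^2(d_0+d_k).$$
Substituting (10) and using the definition of $Z$ gives
$$(1-3\eta)(|e_k|^2+\sigma^2d_k)\le(1+3\eta)\sigma^2d_0+O_P(1).$$
Part 1 follows from (9) and (10), since $d_0\sim N$ and $\eta$ is arbitrary.

**Part 2.** Let $N=\lfloor(1-\eta)\log\nu/(2r)\rfloor$, and let $w_1,\dots,w_d$ be a real orthonormal basis of $V_N$. Consider the prior
$$f=\nu^{-1/2+\eta/4}\sum_{i=1}^d\theta_iw_i,$$
with independent standard normal $\theta_i$. By Lemma 3, $f$ on $A_r$ and $J_f$ on $\Lambda_r$ are bounded by $\nu^{-\eta/4+o(1)}|\theta|$. Thus $f\in\mathcal F$ with probability tending to one.

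Lemma 5 and (4) give $\|v\|_m\ge e^{-o(N)}\|v\|$ on $V_N$. By (9), the squared singular values of the map $\theta\mapsto X\beta$ are at least $\nu^{\eta/2-o(1)}$ with probability tending to one. The posterior of $X\beta$ is then Gaussian, with $d$ covariance eigenvalues equal to $\sigma^2\{1-o(1)\}$.

Projecting an estimator onto the sampled space $V_N$ in the $\Sigma$-norm cannot increase its loss. Anderson's inequality and (9) then show that any estimator has $T\ell(\widehat\beta)\ge(1-\eta)\sigma^2d$ with probability tending to one under the prior. This proves part 2.

**Part 3.** Choose $\delta>0$ with $G_1(i\delta)=(1+\eta)r$, and let
$$f(x)=\frac{c}{\cosh\pi\delta-\cos\pi x}.$$
Its mismatch is zero. By Lemma 1(5), $f\in\mathcal F$ for small $c$, and
$$r_1:=\operatorname{arsinh}\delta\le(1+\eta)r/b.$$
The function $f$ is a nonzero multiple of $1/(x^2+\delta^2)$ plus a function analytic on an ellipse larger than $\{g\le r_1\}$. Its Chebyshev coefficient of index $2k$ is therefore of exact order $e^{-2kr_1}$. Hence $\|f-v\|_\infty\ge ce^{-r_1n}$ for every polynomial $v$ of degree at most $n$.

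Put $n=\lfloor(1-\eta)\log\nu/(2r_1)\rfloor$. In a fixed neighborhood of $I$, we have $|f-v|\le e^{Cn}(1+\|f-v\|_\infty)$. Lemma 5 then gives $\|f-v\|_m\ge e^{-r_1n-o(n)}$. So every degree $L\le n$ has
$$T\ell(\widehat\beta^L)\ge\nu^{\eta-o(1)}\gg\log\nu.$$
For $n<L<\bar N$, the polynomial models are nested, so (9) and (10) give
$$T\ell(\widehat\beta^L)\ge\{1-o_P(1)\}|\Pi_{(n,0)}\varepsilon|^2=\{1-o_P(1)\}\sigma^2n$$
simultaneously in $L$. Part 3 follows from the bound on $r_1$ by taking $\eta$ small. ∎
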